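# On the Linear Programs of Correlation Clustering Coresets: Tight Thresholds under Edge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-proportional sample of $\tilde O(n/\varepsilon^2)$ edges preserves the cost of every clustering of a Correlation Clustering (CC) instance up to $\varepsilon W$, where $W$ is the total weight. We determine when such a sample also preserves the value of the standard LP relaxation. For pseudometric weights, $\Theta_\varepsilon(n^{3/2})$ samples are necessary and sufficient. Below this threshold the LP degrades along an *integer staircase*: for $n^{1+1/(2r)}\ll m\ll n^{1+1/(2r-2)}$ samples, the worst-case loss is a factor of exactly $r$, up to additive $o(W)$. For unit weights we prove a relative guarantee: sampling at rate $p$ changes the LP value by at most $\varepsilon\,\mathrm{LP}+O_\varepsilon(n/p^2)$ in expectation, and the term $n/p^2$ is optimal. For general weights, $\Theta_\varepsilon(n^2)$ samples are needed, and the dependence on $1/\varepsilon$ is superpolynomial already for pseudometrics. The upper bounds rest on a structural result: the dual LP has near-optimal solutions that are spread over many short cycles.

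## 1 Introduction

Correlation Clustering [2] asks for a partition of a signed graph that minimizes the weight of positive edges between clusters plus negative edges within clusters. Its standard LP relaxation supplies both a solution to round and a lower bound that certifies the result.

Shihab, Akter and Sharma [19] studied two ways of sparsifying this pipeline. They showed that $\tilde O(n/\varepsilon^2)$ sampled edges form an additive coreset for all *integral* clusterings. They also analyzed rounding from $\tilde O(n^{3/2})$ sampled coordinates of a solution to the *full* LP. Neither result covers the most direct use of a coreset, which is to solve the LP on it. We ask: *how much of the LP value survives in a coreset with $m$ edges?*

Uniform convergence cannot settle this with $o(n^2)$ samples, because the feasible region contains the whole cube $[\frac12,1]^{\binom n2}$. For pseudometric weights, the answer is an **integer staircase**:

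| Number of samples | Worst-case fraction of the LP value retained, up to $o(W)$ |
|---|---|
| $m\gg n^{3/2}$ | $1$ |
| $n^{5/4}\ll m\ll n^{3/2}$ | $1/2$ |
| $n^{7/6}\ll m\ll n^{5/4}$ | $1/3$ |
| $n^{1+1/(2r)}\ll m\ll n^{1+1/(2r-2)}$ | $1/r$ |
| $m\le n^{1+o(1)}$ | $0$ |

### 1.1 Contributions

1. **The staircase (Theorems 4.1 and 4.2).** We prove the table above, with no logarithmic factors in the thresholds. When no weight exceeds $O(W/n^2)$, we identify the limit for every instance. It is the value of an explicit LP that contains only the long cycle constraints.

2. **Relative error (Theorems 5.1 and 5.2).** For unit weights and LP value at least $\lambda\gg n$, preserving the value within $1\pm\varepsilon$ takes $\Theta_\varepsilon(n^{5/2}/\sqrt\lambda)$ samples. This includes instances of value $o(W)$, for which additive guarantees are vacuous. It is our main technical result.

3. **Dependence on the accuracy (Theorem 4.3).** The constant in front of $n^{3/2}$ must be at least $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$.

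4. **General weights (Theorem 6.1).** A coreset with $n^2/64$ samples can still lose a third of the LP value.

Thus the pseudometric condition, which plays no role in the integral coreset theorem, changes the sample complexity of the LP from $n^2$ to $n^{3/2}$.

### 1.2 Related Work

The standard LP has integrality gap at most $2.06$ for unit weights [7] and $\Theta(\log n)$ for general weights [10]. The stronger cluster LP gives better approximations for unit weights [6, 13] and pseudometric weights [11]. These works do not concern the LP of a sample.

The closest general bound we know is due to Rao et al. [17], who keep each edge of a unit-weight instance with probability $p$. Their packing of surviving triangles shows that the sample, reweighted by $1/p$, has expected LP value at least $p^2\,\mathrm{OPT}/9$. Once $\mathrm{OPT}\gg n/p^2$, we replace the factor $9/p^2$ by $2.06+\varepsilon$. For Max-Cut, Poljak and Tuza [16] analyzed the metric relaxation on $G(n,p)$, where the density $\sqrt{\log n/n}$ already appears. Barak et al. [4] proved that vertex subsampling preserves basic relaxations of dense CSPs, and that subsampling can fail for Sherali–Adams. To our knowledge, no earlier work determines the edge-sampling thresholds of the CC LP over arbitrary signings.

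Several of our tools have precedents. Spreading fractional packings by regularity goes back to Haxell and Rödl [14], and our additive bounds are in the spirit of transference to random graphs [9]. We use the vertex cloning of [12], and our cluster cores resemble the atoms of preclustering [8]. Behrend graphs were applied to metric testing in [3]. The incidence pattern in Theorem 6.1 is adapted from coded caching [15].

## 2 Preliminaries

An instance $G$ is a complete signed graph $(V,E^+\uplus E^-)$ on $n$ vertices, with weights $w\ge0$ of total $W>0$. The weights are *pseudometric* if they obey the triangle inequality. Let $\mathrm{LP}(G)$ be the minimum of
$$\mathrm{obj}_G(x)=\sum_{e\in E^+}w_ex_e+\sum_{e\in E^-}w_e(1-x_e)$$
over $x\in[0,1]^E$ satisfying all triangle inequalities. Let $\mathrm{OPT}(G)$ be the minimum over integral $x$.

The **coreset** $H_m$ of [19] makes $m$ independent draws. Each draw picks $e$ with probability $w_e/W$ and adds weight $W/m$ to it. Undrawn pairs have weight zero, and $\mathrm{LP}(H_m)$ retains all variables and all triangle inequalities.

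A **bad walk of order** $j\ge2$ is a closed walk $u_0u_1\cdots u_ju_0$ in which $u_ju_0$ is negative and the other $j$ edges are positive. Its *interior* is $u_1,\dots,u_{j-1}$. If its vertices are distinct, it is a *bad cycle*, which we identify with its reversal. For $y\in\mathbb R_{\ge0}^E$, let $y(C)$ be the sum of $y$ along $C$, with multiplicity. A **cover** is a vector $y\ge 0$ with $y(C)\ge1$ for every bad cycle. For $k\ge2$, define
$$\Lambda_k(G)=\min\{w\cdot y:\ y\ge0,\ y(C)\ge1\text{ for all bad walks of order at least }k\}.$$

**Lemma 2.1 (Cycle formulation).** $\mathrm{LP}(G)$ is the minimum cost of a cover, and
$$\mathrm{LP}(G)/\lceil k/2\rceil\le\Lambda_k(G)\le\mathrm{LP}(G).$$

**Lemma 2.2 (Fluctuations).** Write $\lambda=\mathrm{LP}(G)$ and $X=\mathrm{LP}(H_m)$. Then:

1. $\mathbb EX\le\lambda$ and $\mathbb E|X-\lambda|\le\lambda-\mathbb EX+\sqrt{\lambda W/m}$.
2. $\Pr[|X-\mathbb EX|\ge\varepsilon W]\le2e^{-2\varepsilon^2m}$.
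3. $\mathbb E|X-\lambda|\le Wn/\sqrt m$.

Both lemmas are proved in Appendix A. By part 2, our additive bounds in expectation also hold with high probability. Throughout, $0<\eta\le1/10$.

## 3 Spread Packings under Edge Sampling

Packings of bad cycles certify lower bounds on the LP. An individual cycle rarely survives sampling, so we need packings in which each edge relies on many different cycles.

**Definition 3.1 (Spread packing).** Let $f\ge0$ be a weighting of bad cycles, with total mass $|f|$. Let $f[e]$ be the mass of cycles containing the edge $e$. Let $f[e,T]$ be the mass of those that also contain the vertex set $T$. We call $f$ a *packing* if $f[e]\le w_e$ for all $e$. We call it *$q$-spread* if
$$f[e,T]\le q^{|T|}\quad\text{for every $e$ and every nonempty $T$ disjoint from $e$.}$$

**Lemma 3.2 (Spread packings survive).** For all $L,\eta$ there is $\theta\in(0,1]$ with the following property. Let $f$ be a $q$-spread packing, $q\le1$, whose cycles have orders in $[k,L]$ and use only edges of weight at least $\eta$. If $q^{1-1/k}\le\theta m/W$, then
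$$\mathbb E\,\mathrm{LP}(H_m)\ge(1-3\eta)|f|-\frac W{\eta m}.$$

The proof is a second-moment computation, given in Appendix B. That appendix also provides our method for finding spread packings. By duality, if none is large, some cheap vector $y$ violates few cycle constraints. A removal lemma then repairs $y$ at small cost.

## 4 The Coreset LP for Pseudometric Weights

We begin with **$\kappa$-bounded** instances, meaning that $w_e\le\kappa W/n^2$ for all $e$. Unit weights are $4$-bounded.

**Theorem 4.1 (What the coreset LP computes).** For all $k\ge2$ and $\kappa,\varepsilon>0$ there is $c$ such that every $\kappa$-bounded instance satisfies
$$\mathbb E\,\mathrm{LP}(H_m)\ge\Lambda_k(G)-\varepsilon W\qquad\text{when }m\ge c\,n^{1+1/k}.$$
Moreover, for every $m$,
$$\mathbb E\,\mathrm{LP}(H_m)\le\Lambda_k(G)+\frac Wn\sum_{j=2}^{k-1}\Big(\frac{\kappa m}n\Big)^j.$$
Hence $\mathrm{LP}(H_m)=\Lambda_k(G)+o(W)$ with high probability when $n^{1+1/k}\ll m\ll n^{1+1/(k-1)}$.

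**Theorem 4.2 (The staircase).** For every integer $r\ge1$ and every $\varepsilon>0$ there is $c=c(r,\varepsilon)$ such that every pseudometric instance satisfies
$$\mathbb E\,\mathrm{LP}(H_m)\ge\frac{\mathrm{LP}(G)}r-\varepsilon W\qquad\text{when }m\ge c\,n^{1+1/(2r)}.$$
Conversely, for every even $n\ge4$ there is a unit-weight instance with $\mathrm{LP}(G)\ge W/4$ such that, for every fixed $r$,
$$\mathbb E\,\mathrm{LP}(H_m)\le\frac{\mathrm{LP}(G)}{r+1}+o(W)\qquad\text{when }m=o(n^{1+1/(2r)}).$$

*Proof sketch.* Cloning vertices makes a pseudometric instance $16$-bounded, so Theorem 4.1 and Lemma 2.1 apply with $k=2r$. For the converse, take a complete bipartite positive graph. All its bad walks have even order.

**Theorem 4.3 (Superpolynomial dependence on the accuracy).** Any valid constant in Theorem 4.2 satisfies $c(1,\varepsilon)\ge(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ as $\varepsilon\to0$. This holds even for complete tripartite instances with arbitrarily many vertices.

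All three theorems are proved in Appendix C.

## 5 Relative Error for Unit Weights

An error of $\varepsilon W$ is too coarse when an instance is nearly clusterable or has few positive edges. For unit weights we can remove it. Here $W=\binom n2$, and $p=m/W$ is the sampling rate.

**Theorem 5.1 (Relative error).** For every $\varepsilon>0$ there is $c$ such that, for every unit-weight instance and every $p\le1$,
$$\mathbb E\,\big|\mathrm{LP}(H_m)-\mathrm{LP}(G)\big|\le\varepsilon\,\mathrm{LP}(G)+c\,\frac n{p^2}.$$

*Proof sketch.* The removal lemma costs a small multiple of $n^2$, which we cannot afford globally. We first show that, after a cheap repair, no substantially violated cycle meets the core of a nearly perfect cluster. Outside the cores, the number of positive edges is comparable to the error budget. We then confine the remaining short violated cycles to vertex sets whose squared sizes have a comparable sum, and apply the removal lemma in each set. Appendix D contains the full proof.

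**Theorem 5.2 (Optimality of the trade-off).** For every integer $2\le s\le n/2$ there is a unit-weight instance with $ns/8\le\mathrm{LP}(G)\le ns/4$ and
$$\mathbb E\,\mathrm{LP}(H_m)\le\big(\tfrac12+sp^2\big)\,\mathrm{LP}(G).$$

Fix $\varepsilon<1/4$, and let $\lambda$ range from a large multiple of $n$ to a small multiple of $n^2$. The two theorems show that expected relative error $\varepsilon$ on all instances of LP value at least $\lambda$ takes $\Theta_\varepsilon(n^{5/2}/\sqrt\lambda)$ samples.

Since $\mathrm{OPT}(G)\le2.06\,\mathrm{LP}(G)$ for unit weights [7], we also obtain
$$\mathbb E\,\mathrm{OPT}(H_m)\le\mathrm{OPT}(G)\le(2.06+\varepsilon)\,\mathbb E\,\mathrm{LP}(H_m)$$
whenever $\mathrm{OPT}(G)$ exceeds a sufficiently large multiple of $n/p^2$. Theorem 5.1 and this consequence also hold when edges are kept independently with probability $p$ (see Appendix B.1).

## 6 Lower Bound for General Weighted CC

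Without the pseudometric condition, no subquadratic sample suffices.

**Theorem 6.1 (Quadratic lower bound).** For every $n\ge8$ there is a weighted instance with $\mathrm{LP}(G)=W/3$ such that $\mathbb E\,\mathrm{LP}(H_m)\le\frac23\mathrm{LP}(G)$ for all $m\le n^2/64$.

*Proof sketch.* We attach $\Theta(n^2)$ positive unit edges to the heavy negative edges of a hypercube, so that each positive edge lies in exactly one bad triangle. A sampled positive edge whose partner is missing pays $1/4$ instead of $1/2$. The details are in Appendix E.

By Lemma 2.2(3), $n^2/\varepsilon^2$ samples always suffice, so the order $n^2$ is tight.

## 7 Conclusion

A coreset can preserve every clustering and still lose almost all of its LP value. For pseudometric weights the value returns in integer steps, and it is fully restored at $n^{3/2}$ samples. For general weights, restoring it takes $n^2$ samples.

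These results concern the LP value and the lower bounds it certifies. They do not improve the best approximation ratio for CC. Our constants come from the removal lemma and are much larger than the lower bound of Theorem 4.3. It remains open to close this gap, to extend the relative guarantee beyond unit weights, and to find the corresponding thresholds for Sherali–Adams relaxations.

## A Deferred Preliminaries

**Proof of Lemma 2.1.** The first claim is standard. A feasible $x$ gives a cover of the same cost, equal to $x$ on $E^+$ and $1-x$ on $E^-$. This cover satisfies the constraints of all bad walks, so $\Lambda_k\le\mathrm{LP}$. Conversely, given a cover $y$, let $x$ be the $y$-distance in $(V,E^+)$, truncated at $1$. Then $x_e\le y_e$ on $E^+$ and $1-x_e\le y_e$ on $E^-$.

Now let $y$ be feasible for $\Lambda_k$, let $r=\lceil k/2\rceil$, and let $C$ be a bad cycle. Some positive edge $e$ of $C$ has $y_e\le y(C)/2$. Inserting $r-1$ round trips along $e$ gives a bad walk of order at least $2r\ge k$ and length at most $r\,y(C)$. Hence $ry$ is a cover. ∎

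**Proof of Lemma 2.2.** Let $x^*$ be optimal for $G$ and put $Y=\mathrm{obj}_{H_m}(x^*)$. Then $X\le Y$, $\mathbb EY=\lambda$ and $\operatorname{Var}Y\le\lambda W/m$. Part 1 follows from
$$\mathbb E|X-\lambda|=\lambda-\mathbb EX+2\,\mathbb E(X-\lambda)_+\le\lambda-\mathbb EX+\mathbb E|Y-\lambda|.$$
Changing one draw changes $X$ by at most $W/m$, so part 2 is McDiarmid's inequality. Finally, $|X-\lambda|$ is at most the $\ell_1$ distance between the two weight vectors. The expectation of that distance is at most $\sum_e\sqrt{w_eW/m}\le Wn/\sqrt m$. ∎

**Upper bounds for the coreset.** We bound $\mathrm{LP}(H_m)$ from above by exhibiting a cover $y$ that depends on the set of sampled edges. Unsampled edges receive $y_e=1$ at no cost, so only fully sampled cycles need checking. By symmetry of the draws, the expected cost is
$$\sum_ew_e\,\mathbb E[y_e\mid\text{the first draw is }e].$$
By a union bound, the other draws contain a given edge set $F$ with probability at most $\prod_{e\in F}(mw_e/W)$.

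## B Full Proofs for Spread Packings

### B.1 Sampling

**Proof of Lemma 3.2.** We use the inequality $(z-a)_+\le z^2/(4a)$, valid for $a>0$.

Form $H'$ from $N\sim\mathrm{Poisson}((1-\eta)m)$ draws, each still of weight $W/m$. Taking both samples from one sequence of draws gives
$$\mathbb E\,\mathrm{LP}(H')\le\mathbb E\,\mathrm{LP}(H_m)+\frac Wm\,\mathbb E(N-m)_+\le\mathbb E\,\mathrm{LP}(H_m)+\frac W{\eta m}.$$
The weights of $H'$ are $(1-\eta)w_e\xi_e$, where the $\xi_e\ge0$ are independent with mean $1$. On edges used by $f$ we have $\operatorname{Var}\xi_e\le\rho:=2W/(\eta m)$. Write $\xi_F=\prod_{e\in F}\xi_e$, and for each used edge put
$$Y_e=\sum_{C\ni e}f(C)\,\xi_{C-e}.$$
This variable is independent of $\xi_e$ and has mean $f[e]\le w_e$.

For paths $P=C-e$ and $P'=C'-e$,
$$\operatorname{Cov}(\xi_P,\xi_{P'})\le(1+\rho)^{|P\cap P'|}-1=\sum_{\emptyset\ne F\subseteq P\cap P'}\rho^{|F|}.$$
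Let $T(F)$ be the set of vertices of $F$ outside $e$. If $F\ne P$, fix an edge of $P\setminus F$ and map each edge of $F$ to its endpoint nearer that edge. This is an injection into $T(F)$. If $F=P$, then $|T(F)|=|F|-1$ and $|F|\ge k$. In both cases $|T(F)|\ge(1-1/k)|F|$. For $\theta\le\eta/2$, it follows that
$$\operatorname{Var}Y_e\le\sum_{C\ni e}f(C)\sum_{\emptyset\ne F\subseteq C-e}\big(\rho q^{1-1/k}\big)^{|F|}\le f[e]\,\frac{2^{L+1}\theta}\eta.$$

Let $y\in[0,1]^E$ be an optimal cover for $H'$. Summing over used edges,
$$\sum_Cf(C)\xi_C\le\sum_ey_e\xi_eY_e\le\frac{1+\eta}{1-\eta}\mathrm{LP}(H')+\sum_e\xi_e\big(Y_e-(1+\eta)w_e\big)_+.$$
The left side has mean $|f|$. The last sum has mean at most
$$\sum_e\frac{\operatorname{Var}Y_e}{4\eta w_e}\le\frac{(L+1)2^L\theta}{\eta^3}|f|,$$
which is at most $\eta|f|$ for small $\theta$. Therefore $\mathbb E\,\mathrm{LP}(H')\ge\frac{(1-\eta)^2}{1+\eta}|f|\ge(1-3\eta)|f|$. ∎

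*Remark.* After the coupling, we used only the independence, means and variances of the $\xi_e$. The argument therefore also applies when unit edges are kept independently with probability $p$ and reweighted by $1/p$.

### B.2 Duality and Removal

Given $y$, call a bad cycle **violated** if $y(C)\le1-\eta$.

**Lemma B.1 (Duality).** Let $s$ be the largest mass of a $q$-spread packing with orders in $[k,L]$. There is $y\in[0,1]^E$ with $w\cdot y\le s\le\mathrm{LP}(G)$ such that every $q$-spread weighting of violated cycles with these orders has mass at most $\mathrm{LP}(G)/\eta$.

*Proof.* Weak duality gives $s\le\mathrm{LP}(G)$. Dualize only the constraints $f[e]\le w_e$. Strong duality gives $y\ge0$ such that
$$w\cdot y+\sum_C\nu(C)(1-y(C))\le s$$
for every $q$-spread $\nu$ with these orders. Taking $\nu=0$, and then $\nu$ supported on violated cycles, gives the claims. Truncating $y$ at $1$ does not change which cycles are violated. ∎

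We use the **directed removal lemma** [1]. For every digraph $F$ on $h$ vertices and every $\zeta>0$, there is $\delta>0$ such that any $N$-vertex digraph with at most $\delta N^h$ copies of $F$ can be made $F$-free by deleting at most $\zeta N^2$ arcs.

**Lemma B.2 (Repair in a box).** For all $L,\eta,\zeta$ there is $Q$ with the following property. Let $y\in[0,1]^E$, $I\subseteq B\subseteq V$, $b=|B|$ and $2\le k\le L$. Call a bad walk *eligible* if it lies in $B$, has interior in $I$, and has order in $[k,L]$. Let $\nu$ give mass $b^{1-j}$ to each eligible violated cycle of order $j$. Then:

1. $\nu[e,T]\le(L+2)!\,b^{-|T|}$ for every $e$ and every $T$ disjoint from $e$.
2. Some set of at most $\zeta b^2+Q(b+|\nu|)$ edges meets every eligible walk $C$ with $y(C)\le1-2\eta$.

*Proof.* At most $(j+1)!\,b^{j-1-|T|}$ cycles of order $j$ in $B$ contain $e$ and $T$. This gives part 1.

For part 2, round $y$ down to multiples of $\eta/(L+1)$. The *pattern* of a walk is the sequence of rounded values on its edges. There are at most $P=P(L,\eta)$ patterns. Fix one with order $j\in[k,L]$ and sum at most $1-2\eta$.

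Build a digraph with cyclically ordered layers $0,\dots,j$, each a copy of $B$. Join consecutive layers by the edges having the sign and rounded value required at that position, using only vertices of $I$ in layers $1,\dots,j-1$. Its directed $(j+1)$-cycles correspond to the eligible walks with this pattern. Let $N$ be their number.

Each such walk has $y(C)\le1-\eta$, and at most $(j+1)^2b^j$ of them repeat a vertex. Hence
$$Nb^{1-j}\le2|\nu|+(L+1)^2b.$$
The removal lemma gives $\delta=\delta(L,\eta,\zeta)$ such that, if $N\le\delta b^{j+1}$, then at most $\zeta b^2/P$ edges meet all these walks. Otherwise take all edges in $B$, which number at most $b^2\le Nb^{1-j}/\delta$. Summing over the patterns proves part 2. ∎

## C Full Proofs for Pseudometric Weights

### C.1 Bounded Weights

**Proof of Theorem 4.1.** Scale the weights so that $W=n^2$, and hence $w_e\le\kappa$. Let $L=\max\{k,\lceil1/\eta\rceil\}$, and take $Q$ from Lemma B.2 with $\zeta=\eta$. Let $D$ be a large constant and $q=D/n$. First assume $n\ge n_0:=\max\{D,Q/\eta\}$.

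Take $s,y$ from Lemma B.1 and apply Lemma B.2 with $I=B=V$. The weighting $D\nu/(L+2)!$ is $q$-spread, so $|\nu|\le(L+2)!\,n^2/(\eta D)$. For large $D$, the edge set $F$ given by Lemma B.2 therefore has size at most $3\eta n^2$.

The vector $y+\eta\mathbf 1+\mathbf 1_F$ is feasible for $\Lambda_k$. A bad walk of order in $[k,L]$ that avoids $F$ has $y(C)>1-2\eta$ and at least three edges. A longer walk is covered by $\eta\mathbf 1$ alone. Thus
$$\Lambda_k(G)\le s+(1+3\kappa)\eta W.$$
From an optimal spread packing, discard all cycles that use an edge of weight below $\eta$. This loses mass at most $\eta W$. Lemma 3.2 applies once $m\ge(D/\theta)n^{1+1/k}$, and gives
$$\mathbb E\,\mathrm{LP}(H_m)\ge\Lambda_k(G)-(5+3\kappa)\eta W-\frac W{\eta m}.$$
Choose $\eta$ small and then $c$ large. Enlarging $c$ handles $n<n_0$ by Lemma 2.2(3).

For the upper bound, take an optimal $y$ for $\Lambda_k(G)$. Add $1$ on each edge that lies in a sampled bad cycle of order below $k$. The result is a cover. The other draws contain a $j$-edge path between the ends of the first draw with probability at most $n^{j-1}(\kappa m/n^2)^j=(\kappa m/n)^j/n$. Sum over $2\le j<k$. ∎

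### C.2 The Staircase

**Proof of Theorem 4.2.** Let $d_u=\sum_vw_{uv}$. Summing $w_{uv}\le w_{uz}+w_{zv}$ over $z$ gives $nw_{uv}\le d_u+d_v$.

Replace each $u$ by $t_u=\lfloor nd_u/(2W)\rfloor+1$ clones. A pair of clones of distinct vertices $u,v$ inherits the sign of $uv$ and has weight $w_{uv}/(t_ut_v)$. Pairs of clones of one vertex have weight zero and arbitrary sign. The resulting instance $G'$ has $n'\le2n$ vertices and total weight $W$. It is $16$-bounded, since
$$\frac{w_{uv}}{t_ut_v}\le\frac{2W}{n^2}\cdot\frac{t_u+t_v}{t_ut_v}\le\frac{16W}{n'^2}.$$

A coreset $H'_m$ of $G'$ projects to a coreset $H_m$ of $G$. Every feasible $x$ lifts to the clones at the same cost, so $\mathrm{LP}(H_m)\ge\mathrm{LP}(H'_m)$. Restricting a solution for $G'$ to one uniformly random clone of each vertex preserves its expected cost, so $\mathrm{LP}(G')\ge\mathrm{LP}(G)$. Theorem 4.1 and Lemma 2.1, with $k=2r$, now give the lower bound.

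For the converse, let $n=2s$, let the positive edges form $K_{s,s}$, and make all other pairs negative. Each positive edge lies in $2(s-1)$ bad triangles, and each negative edge lies in $s\le 2(s-1)$. Giving every bad triangle mass $1/(2(s-1))$ is therefore a packing of mass $s^2/2$. It matches the cover that puts $1/2$ on positive edges, so $\mathrm{LP}(G)=s^2/2\ge W/4$.

All bad walks have even order. Putting $1/(2r+2)$ on positive edges thus shows that $\Lambda_{2r+1}(G)\le\mathrm{LP}(G)/(r+1)$. Apply the upper bound of Theorem 4.1 with $k=2r+1$. ∎

### C.3 Dependence on the Accuracy

**Proof of Theorem 4.3.** For odd $N$, Behrend's construction [5] gives $S\subseteq\mathbb Z_N$ of density $\delta\ge e^{-O(\sqrt{\log N})}$ in which $s+s'=2s''$ forces $s=s'=s''$. Following [18], take three copies of $\mathbb Z_N$, and let $F$ be the union of the triangles $(a,a+s,a+2s)$ with $s\in S$. Every edge of $F$ lies in exactly one triangle, and $F$ is regular between each pair of parts.

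*Construction.* Replace every vertex by $t$ copies, where $3\mid t$. This gives parts $V_1,V_2,V_3$ of size $M=Nt$. Call a pair an *$F$-pair* if it comes from an edge of $F$. Add a set $V_4$ of size $3M$. Color $V_4$ evenly with three colors, and do the same for the copies of each vertex in $V_1$.

Pairs joining two of the sets $V_1$, $V_3$ and $V_2\cup V_4$ have weight $1$. All other pairs have weight $0$. These weights are pseudometric, with $n=6M$ and $W=9M^2$. The signs are as follows:

- In $V_1\times V_2$ and $V_2\times V_3$, exactly the $F$-pairs are positive.
- In $V_1\times V_3$, exactly the $F$-pairs are negative.
- In $V_1\times V_4$, exactly the pairs with different colors are positive.
- All remaining pairs are negative.

*The full LP.* Let $x$ be feasible. Each of the $3\delta M^2$ $F$-pairs lies in $t$ triangles of $F$-pairs, and all these triangles are bad. So the $F$-pairs contribute at least $\delta M^2$.

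Let $a$ and $b$ be the averages of $x$ over the positive and negative pairs of $V_1\times V_4$. Let $g$ be its average over the positive pairs of $V_1\times V_3$, and $h$ its average over $V_3\times V_4$. Averaging over the positive three-edge paths in $V_1\times V_4$ that join a negative pair gives $b\le3a$.

Next, pick a uniform positive pair $v_1v_3$, and then a uniform positive neighbor $v_4\in V_4$ of $v_1$. By regularity and the even coloring, $v_1v_4$ is a uniform positive pair of $V_1\times V_4$, and $v_3v_4$ is uniform in $V_3\times V_4$. Hence $h\le a+g$. These four classes contribute $M^2$ times
$$2a+(1-b)+3(1-h)+(1-\delta)g\ \ge\ (1+\delta)a+(1-b)+(1-\delta)\ \ge\ \frac{1+\delta}3+1-\delta.$$
The first step uses $3(1-h)\ge(1-\delta)(1-a-g)$. The second uses $a\ge b/3$ and $b\le1$. Altogether, $\mathrm{LP}(G)\ge(4+\delta)M^2/3$.

*The coreset.* Put $y=2/3$ on the positive pairs of $V_1\times V_3$ and $y=1/3$ on the other positive pairs. This has expected cost $4M^2/3$ and covers every bad cycle of order at least $3$.

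A sampled bad triangle contains a pair of $V_1\times V_3$. If that pair is positive, the triangle is covered. Otherwise the triangle consists of $F$-pairs, and we put $1/3$ on its negative edge. The expected extra cost is at most $\frac13\delta M^2\,t\,(m/W)^2$.

For $m\le\frac13\sqrt N\,n^{3/2}$ we have $t(m/W)^2\le1/2$, and therefore
$$\mathbb E\,\mathrm{LP}(H_m)\le\mathrm{LP}(G)-\delta W/54.$$
Given a small $\varepsilon$, we may choose $N=e^{\Omega(\log^2(1/\varepsilon))}$ with $\delta>54\varepsilon$. Since $t$ is arbitrarily large, $c(1,\varepsilon)\ge\sqrt N/3$. ∎

## D Full Proofs for Relative Error

### D.1 Near-Optimal Spread Packings

**Proposition D.1.** For every $\eta$ there are $L$ and $c$ with the following property. For every $q\in(0,1]$, every unit-weight instance has a $q$-spread packing with orders at most $L$ and mass at least $(1-92\eta)\mathrm{LP}(G)-cn/q$.

*Proof.* Set
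$$\lambda=\mathrm{LP}(G),\qquad t=\frac1{\eta^2q},\qquad Z=\lambda+nt,\qquad\beta=\eta^7,\qquad L=\lceil1/\beta\rceil.$$
Let $D$ be a sufficiently large constant, chosen last and depending only on $\eta$. Take $s,y$ from Lemma B.1 with $k=2$, so that $\sum_ey_e\le s\le\lambda$.

We will *mark* edges, which are eventually paid for in full. A bad cycle, of any order, is **dangerous** if it has no marked edge and $y(C)\le1-3\eta$. Marking more edges only shrinks this family.

**Step 1: Triangles.** Giving mass $q$ to every violated triangle is $q$-spread. So there are at most $\lambda/(\eta q)=\eta\lambda t$ violated triangles. Mark the edges that lie in at least $t$ of them, which number at most $3\eta\lambda$. From now on,
$$\text{every unmarked edge lies in fewer than $t$ violated triangles.}\tag{T}$$

**Step 2: Cores.** Fix an optimal clustering. Its cost is at most $3\lambda$ by [7]. Call an edge *costly* if it is a disagreement of this clustering or has $y_e>\eta$, and *cheap* otherwise. There are at most $3\lambda+\lambda/\eta\le2\lambda/\eta$ costly edges.

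For a cluster $K$, let $\phi_K$ be the sum, over $v\in K$, of the number of costly edges at $v$. Then $\sum_K\phi_K\le4\lambda/\eta$. Call $K$ *clean* if $\phi_K\le\eta^4|K|^2$ and $|K|\ge t/\eta^2$.

For clean $K$, let $A_K$ be the set of vertices of $V$ with at least $|K|/3$ costly edges into $K$. Let $X_K\supseteq A_K$ be the set of those with at least $\eta^2|K|$. Then
$$|A_K|\le3\phi_K/|K|,\qquad|X_K|\le\eta^2|K|.$$
The *core* of $K$ is $K\setminus A_K$.

For each $b\in A_K$, mark all edges from $b$ to $X_K$. Also mark the $\lceil2\eta^2|K|\rceil$ positive edges from $b$ into $K$ with the smallest $y$-values, or all of them if there are fewer. In total this marks at most $\sum_K4\eta^2|K||A_K|\le48\eta\lambda$ edges.

We claim that *no dangerous cycle meets a core*. Let $C$ be dangerous, let $K$ be clean, and let $a$ be a vertex of $C$ in the core of $K$.

(a) *If $av$ is an edge of $C$ and $v\notin A_K$, then $av$ is positive if and only if $v\in K$.* At least $|K|/3-2\ge t$ vertices $a'\in K\setminus\{a,v\}$ have both $a'a$ and $a'v$ cheap. If the assertion failed, every triangle $ava'$ would be bad, with length at most $(1-3\eta)+2\eta$. This contradicts (T).

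(b) *Suppose $ab$ is a positive edge of $C$ with $b\in A_K$, and $bv$ is the other edge of $C$ at $b$. Then $v\notin X_K$, and $bv$ is positive if and only if $v\in K$.* Since $bv$ is unmarked, $v\notin X_K$. Since $ab$ is unmarked, there are at least $2\eta^2|K|$ marked positive edges $ba'$ into $K$ with $y_{ba'}\le y_{ab}$. For at least $\eta^2|K|\ge t$ of them, $a'v$ is cheap. If the assertion failed, each such triangle $bva'$ would be bad, with length at most $y_{ab}+y_{bv}+\eta\le1-2\eta$. This again contradicts (T).

Follow the positive path of $C$ from $a$ in either direction. By (a), a core vertex is followed by a vertex of the core or of $A_K$. By (b), such a vertex of $A_K$ can only be followed by a core vertex. So each end of the path is a core vertex, or is a vertex of $A_K$ whose neighbor on the path is a core vertex.

If both ends are in the core, the negative edge contradicts (a). If one end is in $A_K$, then (b) puts the other outside $K\cup X_K$, which is also impossible. This proves the claim.

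Let $\Gamma$ be the graph of all positive or costly edges between vertices outside the cores. Every other pair of these vertices is negative with $y_e\le\eta$. An edge of $\Gamma$ is costly or lies inside a cluster. A clean cluster contains at most $|A_K|^2\le\phi_K$ edges of $\Gamma$. Any other cluster contains at most $|K|^2\le\phi_K/\eta^4+t|K|/\eta^2$. Writing $|\Gamma|$ for the number of edges, we get
$$|\Gamma|\le\frac{2\lambda}\eta+\frac{4\lambda}{\eta^5}+\frac{nt}{\eta^2}\le\frac Z{\eta^6},\qquad\text{so}\qquad\beta|\Gamma|\le\eta Z.$$
From now on $N(v)$ and $d_v$ denote neighborhoods and degrees in $\Gamma$, regardless of marks. Mark all edges of $\Gamma$ at vertices with $d_v<Dt$. There are at most $nDt$ such edges.

**Step 3: Short edges.** Call a positive edge of $\Gamma$ *short* if $y_e\le\frac12-\eta$. At every vertex $z$ with fewer than $\beta d_z$ short edges, mark those edges. This marks at most $2\beta|\Gamma|$ edges.

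Suppose a short edge $zv$ is still unmarked. For every other short edge $zu$, either $u\in N(v)$ or the triangle $vzu$ is violated. By (T),
$$d_v\ge\beta d_z-1-t\ge d_z/\sigma,\qquad\text{where }\sigma=2/\beta.$$
By symmetry, the two ends of an unmarked short edge have degrees within a factor $\sigma$. Both degrees are at least $Dt$.

Call $z$ *active* if $d_z\ge Dt$ and $z$ now has at least $\beta d_z$ unmarked short edges. For active $z$, select the $\lceil\beta d_z\rceil$ of these with the smallest $y$-values, and let $M(z)$ be the set of their other ends. After making all selections, mark the selected edges and all short edges at inactive vertices. This marks at most $4\beta|\Gamma|$ new edges.

Say that $v\in N(z)$ is **tied to** an active vertex $z$ if $|M(z)\setminus N(v)|\le t$. This implies $d_v\ge d_z/\sigma$.

*Every interior vertex $z$ of a dangerous cycle is active, and its two neighbors $v,v'$ on the cycle are tied to it.* Indeed, $y_{zv}+y_{zv'}\le1-3\eta$, so one of these unmarked edges is short, and $z$ is active. Every $h\in M(z)$ has $y_{zh}\le y_{zv'}$: this follows from the selection if $zv'$ is short, and is immediate otherwise. Also $h\ne v$, because $zh$ is marked. So if $h\notin N(v)$, the triangle $vzh$ is violated. By (T), $v$ is tied to $z$. The same argument applies to $v'$.

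**Step 4: Cells.** Let $\tau=\sigma/\beta^2$. Put each vertex $h$ with $d_h\ge Dt$ into a set $R$ independently with probability $\tau/d_h$. For each active $z$, do the following.

- If $M(z)\cap R=\emptyset$, mark all edges of $\Gamma$ at $z$. This has probability at most $e^{-\beta\tau/\sigma}\le\beta$.
- For each $v$ tied to $z$, mark $zv$ if $R$ meets $M(z)\setminus N(v)$. This has probability at most $t\cdot\tau/(Dt)\le\beta$.

The expected number of marks is at most $4\beta|\Gamma|$, and $\mathbb E\sum_{h\in R}d_h^2\le2\tau|\Gamma|$. By Markov's inequality, we can fix $R$ with at most $12\beta|\Gamma|$ marks and
$$\sum_{h\in R}d_h^2\le6\tau|\Gamma|.\tag{1}$$

Assign each active $z$ with $M(z)\cap R\ne\emptyset$ to one element $h$ of this intersection. The *cell* $U_h\subseteq N(h)$ consists of the vertices assigned to $h$. By the second marking rule,
$$\text{if }z\in U_h,\ v\text{ is tied to }z,\text{ and }zv\text{ is unmarked, then }v\in N(h).\tag{2}$$

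A *link* is an unmarked edge whose ends lie in cells and are tied to each other. Let $\alpha=\beta/\tau$. While some vertex $v$ has at least one but fewer than $\alpha d_h$ links into a cell $U_h$, mark those links. Each pair $(v,h)$ is treated at most once, and $v\in N(h)$ by (2). So by (1), this marks at most $\alpha\sum_hd_h^2\le6\beta|\Gamma|$ edges.

Call $h,h'\in R$ *neighbors* if a link still joins their cells. In that case $d_h$ and $d_{h'}$ are within a factor $\sigma^3$. Moreover, some $z\in U_h$ has at least $\alpha d_{h'}$ links into $U_{h'}$, so (2) gives
$$|U_{h'}\cap N(h)|\ge\alpha d_h/\sigma^3.$$
The cells are disjoint. Hence every $h$ has at most $\sigma^3/\alpha$ neighbors.

**Step 5: Local removal.** For $h\in R$, consider all $h'$ within distance $L$ of $h$ in this neighbor graph. Let $I_h$ be the union of their cells, let $B_h\supseteq I_h$ be the union of their sets $N(h')$, and let $b_h=|B_h|$. By Step 4 there is a constant $J$, depending on $\eta$ but not on $D$, such that
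$$d_h\le b_h\le Jd_h\quad\text{and every vertex lies in at most $J$ sets }I_h.$$

On a dangerous cycle, all interior vertices lie in cells, and consecutive ones are joined by links. Property (2) applies to the two remaining vertices. So every dangerous cycle of order at most $L$ lies in some $B_h$ and has its interior in $I_h$.

Apply Lemma B.2 to each pair $I_h\subseteq B_h$, with $k=2$ and $\zeta=\beta/(\tau J^2)$, and mark the resulting edges. No dangerous cycle of order at most $L$ remains.

To count these marks, let $\nu_h$ be the weighting from Lemma B.2, and let $\nu=\sum_h\nu_h$. Fix an edge $e$, a nonempty set $T$ disjoint from $e$, and three vertices of $e\cup T$. In any bad cycle containing them, one of the three is interior. So at most $3J$ indices $h$ contribute to $\nu[e,T]$. Since $b_h\ge Dt\ge D/q$,
$$\nu[e,T]\le\frac{3J(L+2)!}D\,q^{|T|}.$$
Lemma B.1 now gives $|\nu|\le3J(L+2)!\,\lambda/(\eta D)$. The constant $Q$ does not depend on $D$. So for large $D$, by (1), the number of marks in this step is at most
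$$\sum_h(\zeta b_h^2+Qb_h)+Q|\nu|\le\Big(\zeta J^2+\frac{QJ}D\Big)\sum_hd_h^2+Q|\nu|\le12\beta|\Gamma|+\eta\lambda.$$

**Step 6: Accounting.** The set $F$ of marked edges satisfies
$$|F|\le52\eta\lambda+36\beta|\Gamma|+nDt\le88\eta Z+nDt.$$
Every remaining dangerous cycle has more than $L\ge1/\beta$ positive edges, all in $\Gamma$. Hence
$$\frac{y+\mathbf 1_F+\beta\mathbf 1_\Gamma}{1-3\eta}$$
is a cover, and $(1-3\eta)\lambda\le s+89\eta Z+nDt$. Substituting for $Z$ and $t$ gives $s\ge(1-92\eta)\lambda-O_\eta(n/q)$. ∎

### D.2 The Trade-off

**Proof of Theorem 5.1.** Take $L$ from Proposition D.1 and $\theta$ from Lemma 3.2, and set $q=(\theta p)^2$. Applying these two results with $k=2$ gives
$$\mathbb E\,\mathrm{LP}(H_m)\ge(1-95\eta)\lambda-O_\eta(n/p^2).$$
Now use Lemma 2.2(1) with $\sqrt{\lambda/p}\le\eta\lambda+1/(\eta p)$, and choose $\eta\le\varepsilon/96$. ∎

**Proof of Theorem 5.2.** Let the positive edges form $\lfloor n/(2s)\rfloor$ disjoint copies of $K_{s,s}$, and make all other pairs negative. As in Appendix C.2, $\mathrm{LP}(G)$ is half the number of positive edges, and all bad cycles have even order.

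Put $1/4$ on each sampled positive edge, and raise this to $1/2$ if the edge lies in a sampled bad triangle. This is a cover. Given a draw of a positive edge, the other draws complete a bad triangle with probability at most $2sp^2$. The expected cost is therefore at most $2\,\mathrm{LP}(G)\cdot\frac14(1+2sp^2)$. ∎

## E Full Proof of the Lower Bound

**Proof of Theorem 6.1.** Choose $d$ with $n/4<2^d\le n/2$, and let $t=\lfloor n/(4d)\rfloor\ge n/(8d)$. The vertices are those of the hypercube $\{0,1\}^d$, the triples $(i,b,\ell)\in[d]\times\{0,1\}\times[t]$, and enough padding vertices to reach $n$. The edges of nonzero weight are as follows:

- Every hypercube edge is negative, with weight $t$.
- A hypercube vertex $u$ of even parity has a positive unit edge to $(i,b,\ell)$ whenever $u_i=b$.
- A hypercube vertex $v$ of odd parity has a positive unit edge to $(i,b,\ell)$ whenever $v_i\ne b$.

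Consider a hypercube edge $uv$ in direction $i$, with $u$ even. The common positive neighbors of its ends are exactly the $t$ vertices $(i,u_i,\ell)$. Hence these edges form $T=d2^{d-1}t\ge n^2/64$ bad triangles. Each positive edge lies in exactly one of them, and we call the other positive edge of that triangle its *partner*.

The total weight is $W=3T$. The triangles form a packing of mass $T$, and putting $1$ on the negative edges gives a cover of cost $T$. Thus $\mathrm{LP}(G)=T=W/3$.

Every positive edge joins the hypercube to a triple, and every negative edge lies inside the hypercube. So all sampled bad cycles have even order. Put $1/2$ on a sampled positive edge if its partner is sampled, and $1/4$ otherwise. This is a cover for $H_m$. For $m\le n^2/64\le T$, its expected cost is at most
$$2T\cdot\frac14\Big(1+\frac m{3T}\Big)\le\frac23T.\qquad∎$$
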